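# Existence and Smoothness of Optimal Policies in Barrier-Transformed Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier transformations are used in safe reinforcement learning to replace a box-constrained control problem by an unconstrained one, with a cost that is quadratic in logarithmic coordinates. The accompanying learning guarantees assume that the new problem has an optimal control and a continuously differentiable value function. This paper asks which state weights and which boxes make these assumptions true. For plants that are linear up to matched nonlinearities, a safe optimal control exists from every feasible initial state whenever the state weight is diagonally dominant. The condition is sharp if auxiliary states are allowed: every other positive definite weight, padded with a $5\times5$ identity block, loses existence for some stable linear plant and all large control weights. For suitable weights, existence also fails on an open set of initial states of a stable, controllable, five-state linear plant. Finally, in dimension two or more, both assumptions hold for every stabilizable linear plant if and only if the state weight is diagonal and, in each coordinate, the distances from the origin to the two faces have ratio at most $(2+\sqrt3)e^{\sqrt3}\approx21.09$. In that case, the value function is real analytic on the feasible set.

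## I. Introduction

A controller that learns while it operates must respect state constraints before it has finished learning. The barrier transformation (BT) meets this requirement by mapping an open box of admissible states onto the whole space, so that safety follows from boundedness of the transformed state. The idea goes back to the saturation functions of [1]. It was brought into reinforcement learning (RL) in [2], combined with model-based RL in [3], and extended to parametric uncertainties in [4]. In [4], the learned policy approximates the minimizer of a cost that is quadratic in the transformed state, with an arbitrary positive definite weight.

The analysis in [4] assumes that this minimizer exists and that the value function is continuously differentiable. The value function then serves as both the target of the critic and a part of the Lyapunov function. The same two assumptions appear in recent work on barrier states [5]. For the BT, they look harmless, because the state penalty is infinite on the boundary of the box. However, the penalty grows only as the squared logarithm of the distance to the boundary, so a trajectory can touch the boundary at finite cost. It is observed in [4] that transformed trajectories can escape in finite time under a poorly chosen feedback. Whether *optimality itself* can force such an escape is not examined there.

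The closest existence results come from interior point methods. Penalties that keep optimal trajectories interior are constructed in [6]. In [7], a sum of logarithmic barriers is shown to suffice for general nonlinear dynamics, on a finite horizon, with bounded controls and under an interior accessibility assumption. Barrier methods for partial differential equations are studied in [8]. In these works each constraint has its own penalty, which always pushes away from the boundary. A quadratic form in the barrier coordinates has cross terms, and can pull the state toward a face.

Differentiability of the value function is well studied for convex problems (see, e.g., [9], [10]), and nonconvex problems are known to produce kinks (see, e.g., [11], [12]). These results do not say which BT designs can be trusted when the plant is not known in advance.

The first contribution of this paper is to identify diagonal dominance of the state weight as the condition for existence. It is sufficient for all plants with matched nonlinearities (Theorem 1), and it is necessary once a few auxiliary states are available (Theorem 2). The failure also occurs for a controllable plant, on an open set of initial states (Theorem 4). The second contribution is an exact description, in each dimension $n\ge2$, of the weights and boxes for which both assumptions hold for all stabilizable linear plants (Theorem 3).

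Section II specifies the plants, and Section III introduces the transformed problem. Existence is treated in Section IV and smoothness in Section V. Section VI contains examples, and Section VII discusses limitations. All proofs are in the Appendix.

## II. Problem Formulation

### A. Control objective

Let $\mathcal X:=\prod_{i=1}^n(a_i,A_i)$, where $a_i<0<A_i$, and let $d(x)$ be the distance from $x$ to $\partial\mathcal X$. The plants considered in this paper have the form

$$\dot x=Fx+G\big(\phi(x)+\Gamma(x)u\big),\qquad x(0)=x^0,\tag{1}$$

where $F\in\mathbb R^{n\times n}$, $G\in\mathbb R^{n\times q}$, the functions $\phi:\mathbb R^n\to\mathbb R^q$ and $\Gamma:\mathbb R^n\to\mathbb R^{q\times q}$ are continuously differentiable, $\phi(0)=0$, and $\Gamma$ is invertible on $\overline{\mathcal X}$. The plant is *linear* if $\phi=0$ and $\Gamma=I_q$. The state is to be regulated to the origin without leaving $\mathcal X$.

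Throughout, $\|\cdot\|_2$ is the $L^2$ norm, and $c$ and $C$ denote positive constants that may change from line to line.

## III. Barrier Transformation

### A. Design

The BT of [4] is $s=b(x)$, with components

$$s_i=b_i(x_i):=\log\frac{1-x_i/a_i}{1-x_i/A_i}.\tag{2}$$

The derivative $b_i'(x_i)=(x_i-a_i)^{-1}+(A_i-x_i)^{-1}$ is comparable to $e^{|s_i|}$. Given symmetric positive definite matrices $Q$ and $R$, let $\ell(x):=b(x)^TQb(x)$ on $\mathcal X$, and $\ell:=+\infty$ elsewhere. The cost of a control $u\in L^2$ is

$$J(x^0,u):=\int_0^\infty\big(\ell(x(t))+u(t)^TRu(t)\big)\,dt,\tag{3}$$

with $J:=+\infty$ if the trajectory leaves $\overline{\mathcal X}$. The state part of the cost is denoted by $\Lambda(x):=\int\ell(x(t))\,dt$.

A control is *safe* if its cost is finite and $x(t)\in\mathcal X$ for all $t$. These are exactly the finite-cost controls whose transformed trajectories are complete. Since $\ell(x)\ge c\|x\|^2$, every finite-cost trajectory belongs to $H^1$ and tends to the origin. A safe trajectory therefore stays in a compact subset of $\mathcal X$.

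The *feasible set* $\mathcal D$ consists of the initial states that admit a safe control. For $x^0\in\mathcal D$, let $V^*(x^0)$ be the infimum of (3) over safe controls. An *optimal control* is a safe control that attains it. The value function in barrier coordinates is $V^*\circ b^{-1}$, which has the same regularity as $V^*$. Restricted to feasible states, the hypotheses of [4] read as follows.

**Assumption 1.** Every $x^0\in\mathcal D$ has an optimal control.

**Assumption 2.** The function $V^*$ is continuously differentiable on $\mathcal D$.

### B. Analysis

The first lemma shows that Assumption 1 can fail only through contact with the boundary.

**Lemma 1.** If $x^0\in\mathcal D$, then $J(x^0,\cdot)$ attains its minimum over $L^2$, and the minimum equals $V^*(x^0)$. If no minimizer is safe, then $\inf_t d(x(t))\to0$ along every sequence of safe controls whose costs tend to $V^*(x^0)$.

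*Proof.* See the Appendix.

Thus, when no optimal control exists, a learner can approach the optimal cost only by giving up its entire safety margin.

The matrix $Q$ is called *diagonally dominant* if

$$Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|,\qquad i=1,\dots,n.\tag{4}$$

Equality is allowed. Under (4), the penalty may attract the state to one face, but its net effect is repulsive.

**Lemma 2.** If (4) holds and $\mathcal K\subset\mathcal X$ is compact, then there are $c,C>0$ such that, for all $x\in\mathcal X$ and $y\in\mathcal K$,

$$\|\nabla\ell(x)\|\ge\frac{c}{d(x)}-C,\qquad \nabla\ell(x)\cdot(x-y)\ge c\|\nabla\ell(x)\|-C.\tag{5}$$

*Proof.* See the Appendix.

Convexity in the original coordinates is much more restrictive.

**Lemma 3.** The function $\ell$ is convex if and only if

$$Q\text{ is diagonal and }\ \max\left\{\frac{A_i}{|a_i|},\frac{|a_i|}{A_i}\right\}\le(2+\sqrt3)e^{\sqrt3}\ \text{ for all } i.\tag{6}$$

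*Proof.* See the Appendix.

## IV. Existence of Optimal Controls

**Theorem 1.** If $Q$ is diagonally dominant, then Assumption 1 holds for every box, every plant (1), and every $R$. Moreover, for $x^0\in\mathcal D$, every minimizer of $J(x^0,\cdot)$ over $L^2$ is safe and continuous.

*Proof.* See the Appendix.

The proof bounds the penalty gradient in $L^1$ by moving toward a strictly feasible trajectory. This device comes from interior point methods (see, e.g., [7], [8]). Lemma 2 makes it applicable to a coupled, nonconvex penalty. The next theorem shows that (4) is not an artifact of the method.

**Theorem 2.** Let $n\ge7$, let the box be arbitrary, and suppose that some principal submatrix of $Q$ of order $n-4$ is not diagonally dominant. Then there are a single-input linear plant with $F$ Hurwitz and a state $x^0\in\mathcal D$ that has no optimal control for any sufficiently large $R$.

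*Proof.* See the Appendix.

The idea is to make several constraints active at the same instant. Lifting the trajectory off the boundary over a time scale $\rho$ changes the state cost by an amount of order $\rho\log(1/\rho)$, which dominates the change in control cost. Without dominance, the plant can be chosen so that every such lift increases the cost.

**Corollary 1.** Fix a box. If $n\ge7$ and every row of $Q$ has at least four zero entries, then Assumption 1 holds for all plants (1) and all $R$ if and only if $Q$ is diagonally dominant. In particular, a positive definite matrix $Q_0$ of order at least two is diagonally dominant if and only if the weight $\operatorname{diag}(Q_0,I_5)$ has this property.

*Proof.* See the Appendix.

*Remark 1.* The controls in [4] are piecewise continuous. This makes no difference here. Theorem 1 yields continuous optimal controls. For a linear plant with $F$ Hurwitz, the safe controls form an open subset of $L^2$ on which $J$ is continuous, so restricting to continuous controls does not change $V^*$.

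## V. Smoothness of the Value Function

**Theorem 3.** Fix $n\ge2$, the box, and $Q$. The following are equivalent.

1. Condition (6) holds.
2. For every stabilizable linear plant and every $R$, the set $\mathcal D$ is open and convex, each $x^0\in\mathcal D$ has a unique optimal control, and $V^*$ is real analytic on $\mathcal D$.
3. Assumptions 1 and 2 hold, with $R=I_n$, for every linear plant with $F$ Hurwitz and $G$ square and invertible.

*Proof.* See the Appendix.

Given Theorem 1, the implication from 1 to 2 is a standard convexity argument. The main content is the converse: any loss of convexity in $\ell$, however slight, is exposed by a stable, fully actuated plant. If (4) holds but (6) does not, then by Theorem 1 it is Assumption 2 that fails. This happens, for instance, for $Q=I_2$ on the box $(-1,22)\times(-1,1)$. It also happens on every box after an arbitrarily small off-diagonal perturbation of $Q=I_n$.

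*Remark 2.* A different penalty removes the restriction on the box, in the spirit of the recentered barriers of [13]. Let $\ell_0(x):=\sum_i\gamma_ix_ib_i(x_i)$ with $\gamma_i>0$. Since

$$\frac{yb_i''(y)}{b_i'(y)}=\frac{y}{A_i-y}-\frac{y}{y-a_i}>-1,$$

one has $(yb_i)''>b_i'>0$, so $\ell_0$ is strongly convex. Each $\partial_i\ell_0$ has the sign of $x_i$ and has magnitude comparable to $b_i'$ near the faces, so (5) holds. With $\ell_0$ in place of $\ell$, the proofs of Lemma 1, Theorem 1, and statement 2 of Theorem 3 therefore apply on every box.

## VI. Examples

### A. Five state dynamical system

The plant constructed for Theorem 2 has uncontrollable modes, and its initial state is special. Neither feature is needed for nonexistence. Consider two critically damped stages in cascade, driven by a first-order actuator:

$$\begin{aligned}\dot x_1&=x_3,&\dot x_3&=-x_1-2x_3+x_2,\\ \dot x_2&=x_4,&\dot x_4&=-x_2-2x_4+x_5,&\dot x_5&=-x_5+u.\end{aligned}\tag{7}$$

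This plant is controllable, and all its eigenvalues equal $-1$.

**Theorem 4.** Consider (7) on $\mathcal X=(-1,1)^5$, and let the positive definite matrix $Q$ satisfy

$$\sqrt6\,(2Q_{11}+Q_{12})+2Q_{12}+Q_{22}<0.\tag{8}$$

For every sufficiently large $R$, there is a nonempty open subset of $\mathcal D$ in which no initial state has an optimal control.

*Proof.* See the Appendix.

Condition (8) is open in $Q$. Since $7<3\sqrt6$, it holds for

$$Q=\operatorname{diag}\left(\begin{bmatrix}10&-23\\-23&53\end{bmatrix},\,I_3\right).$$

By Lemma 1, cost-minimizing trajectories from these initial states exist in the closed box, and all of them reach its boundary. In barrier coordinates, they escape in finite time.

### B. Two state and four state dynamical systems

Both systems simulated in [4] consist of positions and velocities, with a smooth invertible input gain acting on the accelerations. They therefore have the form (1). In both cases $\mathcal D=\mathcal X$, since one can brake quickly and then move slowly to the origin. Their state weights are diagonal, so Theorem 1 proves Assumption 1 for both systems on the whole box. The systems are nonlinear, so Theorem 3 does not decide Assumption 2 for them.

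## VII. Conclusion

A barrier transformation does not by itself produce a solvable unconstrained problem. For plants with matched nonlinearities, diagonal dominance of the state weight guarantees a safe optimal control, and the condition is sharp in the sense of Corollary 1. In dimension $n\ge2$, existence and smoothness for all stabilizable linear plants are equivalent to (6). Both conditions involve only the weight and the box, so they can be checked without knowing the plant parameters. The local stability theorem of [4] is conditional on the two assumptions and is not contradicted.

Three questions remain open. The first is the exact existence condition in a fixed dimension, when $Q$ violates (4) but Theorem 2 does not apply. The second is the exact existence condition for controllable plants alone. The third is whether nonexistence can persist under arbitrary perturbations of the plant, since the proof of Theorem 4 uses an exact match between the faces of the box and the static gain from $x_2$ to $x_1$.

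## Appendix

### Proof of Lemma 1

Along a minimizing sequence, the controls are bounded in $L^2$ and the states in $H^1$. On a subsequence, the controls converge weakly and the states locally uniformly. The limit solves (1), because (1) is affine in $u$. It is a minimizer by Fatou's lemma and weak lower semicontinuity of the control cost.

Let $(x,u)$ be any minimizer, and let $(\hat x,\hat u)$ be a safe pair with the same initial state. Put $v:=\phi(x)+\Gamma(x)u$, and define $\hat v$ likewise. For $\lambda\in(0,1)$, let

$$x_\lambda:=(1-\lambda)x+\lambda\hat x,\qquad u_\lambda:=\Gamma(x_\lambda)^{-1}\big((1-\lambda)v+\lambda\hat v-\phi(x_\lambda)\big).\tag{9}$$

This pair solves (1), and $x_\lambda(t)\in\mathcal X$ for all $t$. Since $\phi$ and $\Gamma^{-1}$ are Lipschitz on $\overline{\mathcal X}$, one has $\|u_\lambda-u\|_2\le C\lambda$.

Monotonicity of each $b_i$ gives $\ell(x_\lambda)\le C(\ell(x)+\ell(\hat x))$. By dominated convergence, $\Lambda(x_\lambda)\to\Lambda(x)$ as $\lambda\to0$. Hence the minimum equals $V^*(x^0)$.

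Finally, if a minimizing sequence of safe controls had a subsequence with $\inf_td(x(t))\ge c$, the limit constructed in the first paragraph would be a safe minimizer. ∎

### Proof of Lemma 2

Let $M:=\max_i|s_i|$, so that $e^M$ is comparable to $1/d(x)$. Choose signs $\sigma_i$ with $\sigma_is_i=|s_i|$, and put

$$g_i:=\sigma_i\partial_i\ell=2b_i'\,\sigma_i(Qs)_i.$$

By (4), $\sigma_i(Qs)_i\ge-Q_{ii}(M-|s_i|)$. Therefore

$$g_i\ge-C(M-|s_i|)e^{|s_i|}\ge-Ce^M.\tag{10}$$

The main step is to show that

$$e^{-M}\|\nabla\ell(x)\|\to\infty\quad\text{as }M\to\infty.\tag{11}$$

Any sequence with $M\to\infty$ has a subsequence on which the signs are constant, $M-|s_i|$ is bounded for $i$ in a nonempty set $\mathcal I$, and $M-|s_j|\to\infty$ for $j\notin\mathcal I$. Let

$$\gamma:=\sum_{i,j\in\mathcal I}\sigma_i\sigma_jQ_{ij},\qquad\beta:=\sum_{i\in\mathcal I,\,j\notin\mathcal I}|Q_{ij}|.$$

Positive definiteness gives $\gamma>0$, and (4) gives $\gamma\ge\beta$. Moreover,

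$$\sum_{i\in\mathcal I}\sigma_i(Qs)_i\ge(\gamma-\beta)M+\sum_{i\in\mathcal I,\,j\notin\mathcal I}|Q_{ij}|(M-|s_j|)-C.$$

If $\beta=0$, the first term on the right tends to infinity. Otherwise the second does. Since $b_i'\ge ce^M$ for $i\in\mathcal I$, (11) follows, and with it the first inequality in (5).

Choose $M_0$ so that $c\le\sigma_i(x_i-y_i)\le C$ whenever $|s_i|\ge M_0$ and $y\in\mathcal K$. If $|s_i|<M_0$, then $|g_i|\le CM$. If $g_i<0$, then $|g_i|\le Ce^M$ by (10). In every case,

$$g_i\,\sigma_i(x_i-y_i)\ge c|g_i|-Ce^M.$$

Summing over $i$ and absorbing $e^M$ by means of (11) gives the second inequality. ∎

### Proof of Lemma 3

Let $m_i:=\log(A_i/|a_i|)$. Direct computation gives $b_i''=(b_i')^2\tanh\frac{s_i-m_i}{2}$, so

$$\partial_i^2\ell=2(b_i')^2\Big(Q_{ii}+(Qs)_i\tanh\frac{s_i-m_i}{2}\Big).$$

If $Q_{ij}\ne0$ for some $j\ne i$, fix $s_i\ne m_i$. This expression is then negative for a suitable $s_j$.

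If $Q$ is diagonal, then $\ell$ is convex exactly when $1+r\tanh\frac{r-m_i}{2}\ge0$ for all $r\in\mathbb R$ and all $i$. By symmetry, take $m_i\ge0$. The inequality is automatic for $r\le1$. For $r>1$ it is equivalent to

$$m_i\le r+\log\frac{r+1}{r-1}.$$

The right side is smallest at $r=\sqrt3$, where it equals $\sqrt3+\log(2+\sqrt3)$. ∎

### Proof of Theorem 1

Let $(x,u)$ be a minimizer from Lemma 1, and use the pairs (9). Choose $T$ so that $x$ and $\hat x$ stay in a closed ball about the origin, contained in $\mathcal X$, for $t\ge T$. For $0<\lambda\le1/2$, differentiation under the integral and Lemma 2 give

$$\frac{d}{d\lambda}\Lambda(x_\lambda)=-\frac1{1-\lambda}\int_0^\infty\nabla\ell(x_\lambda)\cdot(x_\lambda-\hat x)\,dt\le C-c\int_0^T\|\nabla\ell(x_\lambda)\|\,dt.$$

Here the integrand on $[T,\infty)$ is bounded by $C(\|x\|^2+\|\hat x\|^2)$.

If $\int_0^T\|\nabla\ell(x)\|\,dt$ were infinite, Fatou's lemma would make this derivative tend to $-\infty$ as $\lambda\to0$. Since $\Lambda(x_\lambda)\to\Lambda(x)$ and the control cost changes by $O(\lambda)$, this would contradict minimality. Hence, by (5),

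$$\int_0^T\|\nabla\ell(x)\|\,dt<\infty,\qquad\int_0^T\frac{dt}{d(x(t))}<\infty.\tag{12}$$

It remains to bound the velocity. Write the running cost as a function $L(x,v)$ of $x$ and $v=\phi(x)+\Gamma(x)u$. By (12) and $v\in L^2$, the gradient $\nabla_xL$ is locally integrable along the minimizer. Thus

$$\dot\psi=-F^T\psi-\nabla_xL,\qquad\psi(0)=0,$$

defines a continuous function on $[0,\infty)$.

Let $t^*\in(0,\infty]$ be the first time at which $x$ meets $\partial\mathcal X$, and let $t_1<t^*$. Perturb $v$ by a small multiple of any $\omega\in L^2(0,t_1)$ with $\int_0^{t_1}e^{-Ft}G\omega\,dt=0$. The state changes only on $[0,t_1]$, where it is interior. Stationarity and integration by parts give

$$\int_0^{t_1}(\nabla_vL+G^T\psi)\cdot\omega\,dt=0.$$

Consequently, for some $\nu\in\mathbb R^n$,

$$2\Gamma(x)^{-T}Ru+G^T\psi=G^Te^{-F^Tt}\nu\quad\text{a.e. on }(0,t_1).$$

The right side is analytic in $t$, so as a function it does not depend on $t_1$. Hence $u$ is continuous on $[0,t^*)$, and it is bounded there if $t^*<\infty$. In that case $d(x(t))\le C(t^*-t)$ for $t<t^*$, contradicting (12). Therefore $t^*=\infty$. ∎

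### A criterion for nonexistence

Theorems 2 and 4 follow from one lemma. Consider a single-input linear plant with $F$ Hurwitz, and shift the initial time to $-t_0<0$. Let $\bar x$ be a trajectory with zero input, and let $\bar x^0:=\bar x(-t_0)$.

Fix an index set $\mathcal I$. For $j\in\mathcal I$, fix a face $f_j\in\{a_j,A_j\}$, with sign $\sigma_j$, and an even integer $k_j\ge2$. Define

$$p_j(t):=e^t\Big(1-\frac{x_j(t)}{f_j}\Big),\qquad w_j:=\sum_{i\in\mathcal I}\sigma_j\sigma_iQ_{ji}k_i.$$

Bars and tildes on $p_j$ and $s$ indicate the corresponding trajectory.

For a monic polynomial $P\ge0$ of degree $k$ with roots $z_1,\dots,z_k$, let

$$\Theta(P):=\lim_{K\to\infty}\int_{-K}^K\log\frac{P(r)}{r^k}\,dr=\pi\sum_{i=1}^k|\operatorname{Im}z_i|.\tag{13}$$

The equality follows by factoring $P$, since $\int_{\mathbb R}\log(1+y^2/r^2)\,dr=2\pi|y|$ and a real shift of a root does not affect the limit.

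**Lemma 4.** Let $\mathcal N=\{\bar x^0\}$, or let the plant be controllable and $\mathcal N=\mathcal X$. Suppose the following.

**(C1)** $\bar x^0\in\mathcal D$, $\bar x(t)\in\mathcal X$ for $t\ne0$, and $\bar x_j(0)\in(a_j,A_j)$ for $j\notin\mathcal I$.

**(C2)** For $j\in\mathcal I$, the function $\bar p_j$ has a zero of exact order $k_j$ at $0$, and the relative degree of $x_j$ exceeds $k_j$.

**(C3)** Every sequence of initial states $x^0\in\mathcal N$ and safe controls $u$ with $\eta:=\|x^0-\bar x^0\|+\|u\|_2\to0$ has a subsequence along which there are times $\tau$, positive scales $\rho\to0$, and controls $\tilde u$ such that:

- (a) $\tau=O(\eta)$ and $\|u-\tilde u\|_2=O(\min\{\rho,\eta\})$;
- (b) the trajectory $\tilde x$ of $(x^0,\tilde u)$ satisfies $\tilde p_j^{(i)}(\tau)=0$ for $j\in\mathcal I$ and $i<k_j$;
- (c) $\rho^{i-k_j}p_j^{(i)}(\tau)$ converges for $j\in\mathcal I$ and $i<k_j$, and the monic polynomials $P_j$ defined by
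$$\rho^{-k_j}p_j(\tau+\rho r)\to\frac{\bar p_j^{(k_j)}(0)}{k_j!}P_j(r)$$
satisfy $\sum_{j\in\mathcal I}w_j\Theta(P_j)<0$.

Then, for all sufficiently large $R$, every $x^0\in\mathcal N$ with $\|x^0-\bar x^0\|\le1/R$ belongs to $\mathcal D$ and has no optimal control.

*Proof.* Steps 1–3 concern a subsequence as in (C3), and do not involve $R$.

*Step 1: Local form.* The map $(x^0,u)\mapsto x$ is bounded and linear into $H^1$. By (C2), each $p_j^{(i)}$ with $i\le k_j$ is $e^t$ times an affine function of $x(t)$. On bounded intervals, these derivatives are therefore uniformly $\frac12$-Hölder, as are those of $\tilde p_j$. In the $C^{k_j}$ norm,

$$\tilde p_j-\bar p_j=O(\eta),\qquad p_j-\tilde p_j=O(\rho).$$

In particular, the limits in (c) exist locally uniformly, by Taylor's formula. They are nonnegative because $u$ is safe.

Fix $0<\delta<\min\{t_0,1\}/2$ so that $\bar p_j^{(k_j)}>0$ on $[-2\delta,2\delta]$ for all $j\in\mathcal I$. By (b) and the integral form of the Taylor remainder,

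$$\tilde p_j(\tau+t)=t^{k_j}\alpha_j(t)=(1+O(\eta))\,\bar p_j(t),\qquad|t|\le\delta,\tag{14}$$

where $c\le\alpha_j\le C$ and the $\alpha_j$ are uniformly $\frac12$-Hölder. If $f_j^\circ$ is the face opposite to $f_j$, then (2) gives

$$\sigma_js_j(t)=-\log p_j(t)+t+\log\big(1-x_j(t)/f_j^\circ\big).\tag{15}$$

Far enough along the sequence, all three trajectories stay uniformly away from every face other than the $f_j$. For $|t|\ge\delta/2$, they stay in a fixed compact subset of $\mathcal X$.

*Step 2: Cost of the touching trajectory.* By (14) and (15), $\tilde s(\tau+t)-\bar s(t)=O(\eta)$ for $0<|t|\le\delta$. On $\{|t|\ge\delta/2\}$, the difference $\tilde s-\bar s$ is $O(\eta)$ in $L^2$. The windows $[-\delta,\delta]$ and $[\tau-\delta,\tau+\delta]$ differ by a set of measure $O(\eta)$, on which the integrands are bounded. Since $\bar s\in L^2$,

$$\Lambda(\tilde x)=\Lambda(\bar x)+O(\eta).\tag{16}$$

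*Step 3: Cost of leaving the boundary.* For $0<|t|\le\delta$, let

$$L_j(t):=\log\frac{p_j(\tau+t)}{\tilde p_j(\tau+t)},\qquad W_j(t):=\sigma_j\big(Q\tilde s(\tau+t)\big)_j.$$

By (14) and (15), $W_j(t)=w_j\log(1/|t|)+E_j(t)$, where the $E_j$ are uniformly bounded and uniformly $\frac12$-Hölder.

In the window, $\sigma_j(s_j-\tilde s_j)=-L_j+O(\rho)$ for $j\in\mathcal I$, and $s_j-\tilde s_j=O(\rho)$ otherwise. Outside the window, $s-\tilde s$ is $O(\rho)$ in $L^2$. The inequality $s^TQs-\tilde s^TQ\tilde s\ge2\tilde s^TQ(s-\tilde s)$ thus yields

$$\Lambda(x)-\Lambda(\tilde x)\ge-2\sum_{j\in\mathcal I}\int_{-\delta}^\delta W_jL_j\,dt-C\rho.\tag{17}$$

Fix $j$, drop it from the notation, and fix a large $K$. For $K\rho\le|t|\le\delta$, Taylor's formula with (b) and (c) gives

$$(p-\tilde p)(\tau+t)=\beta\rho t^{k-1}+O\big(\rho^2|t|^{k-2}+\rho|t|^k\big),$$

where $\beta$ is bounded and independent of $t$. Dividing by (14) and expanding the logarithm,

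$$L(t)=\frac{\beta\rho}{\alpha(0)\,t}+O\Big(\frac{\rho^2}{t^2}+\frac{\rho}{|t|^{1/2}}\Big).$$

The leading term is odd, whereas $W$ is even up to $O(|t|^{1/2})$. Hence

$$\Big|\int_{K\rho\le|t|\le\delta}WL\,dt\Big|\le\frac CK\,\rho\log\frac1\rho+C\rho,\tag{18}$$

with $C$ independent of $K$.

For $|r|\le K$, let $\hat p(r):=\rho^{-k}p(\tau+\rho r)$. These functions are positive and uniformly bounded, and $\hat p^{(k)}\ge c$. The standard sublevel estimate gives $|\{\hat p\le\varepsilon\}|\le C\varepsilon^{1/k}$. Indeed, a sublevel set of measure $\mu$ contains $k+1$ points separated by at least $\mu/(k+1)$, and the divided difference at those points lies between $c/k!$ and $C\varepsilon/\mu^k$.

It follows that $L(\rho r)$ is bounded in $L^2(-K,K)$. It converges almost everywhere to $\log(P(r)/r^k)$, and therefore converges in $L^1$. Since $W(\rho r)=w\log(1/\rho)+O(1+|\log|r||)$,

$$\int_{|t|\le K\rho}WL\,dt=\rho\log\frac1\rho\,\Big(w\int_{-K}^K\log\frac{P(r)}{r^k}\,dr+o(1)\Big).$$

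Combine this with (13), (17), and (18), and take $K$ large. By (c), eventually

$$\Lambda(x)-\Lambda(\tilde x)\ge c\,\rho\log(1/\rho).\tag{19}$$

*Step 4: Conclusion.* Since $F$ is Hurwitz, a safe control remains safe for nearby initial states. Thus $\mathcal D$ contains a neighborhood of $\bar x^0$.

Suppose that, along a sequence $R\to\infty$, there are optimal controls $u$ for states $x^0\in\mathcal N$ with $\|x^0-\bar x^0\|\le1/R$. A control of norm $O(1/R)$ steers $x^0$ onto $\bar x$ by time $-t_0/2$. If $x^0=\bar x^0$, this is the zero control. By Lemma 1,

$$\Lambda(x)+R\|u\|_2^2\le\Lambda(\bar x)+C/R.$$

Thus $\eta\to0$, and (C3) applies. By (16) and (19), $\Lambda(x)\ge\Lambda(\bar x)-C\eta$. Therefore $R\|u\|_2^2\le C(\|u\|_2+1/R)$, which gives $R\eta\le C$. Using (a),

$$R\|\tilde u\|_2^2-R\|u\|_2^2\le CR\eta\rho\le C\rho.$$

Together with (19), this gives $J(x^0,\tilde u)<J(x^0,u)=V^*(x^0)$ eventually, contradicting Lemma 1. ∎

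### Proof of Theorem 2

Relabel the coordinates so that $\mathcal I=\{1,\dots,n-4\}$ and $Q_{11}<\sum_{j=2}^{n-4}|Q_{1j}|$. Choose the faces $f_j$ so that $\sigma_1=1$ and $\sigma_jQ_{1j}=-|Q_{1j}|$ for $j\ge2$. With all $k_j=2$, this gives $w_1<0$. Fix $\epsilon\in(0,1/2)$ such that

$$\frac{\sqrt2\,w_1}{\epsilon}+2\sum_{j=2}^{n-4}|w_j|<0,\tag{20}$$

and put $\theta:=1-\epsilon^2$ and $t_0:=-\log\theta<1$.

*The plant.* Consider the $n$-state Hurwitz system

$$\dot y_i=-y_i+y_{i+1}\ \ (0\le i\le3),\qquad\dot z_i=-z_i+z_{i+1}\ \ (0\le i\le2),\qquad\dot\zeta_j=-\zeta_j\ \ (4\le j\le n-4),$$

where $y_4:=u$ and $z_3:=0$. Take the free trajectory determined by

$$\bar y_0=e^{-t}(1+t+\theta t^2/2),\qquad\bar z_0=e^{-t}t^2/2,\qquad\bar\zeta_j=0.$$

For $j\in\mathcal I$, define $x_j:=f_j\xi_j$, where

$$\xi_1:=y_0,\qquad\xi_{2,3}:=y_0-\theta z_0\pm(y_1-\theta z_1-z_2),\qquad\xi_j:=\xi_2+\zeta_j\ \ (j\ge4).$$

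These linear forms are independent. Complete them to a coordinate system with four further forms, scaled so that along the free trajectory they stay in compact subsets of their intervals.

On $[-t_0,\infty)$, all $\bar\xi_j$ are positive, and

$$\bar p_1=e^t-1-t-\theta t^2/2,\qquad\bar p_j=e^t-1-t\quad(j\ge2).$$

These functions are strictly convex there and have double zeros at $0$. The relative degree is four for $x_1$ and three for the other $x_j$ with $j\in\mathcal I$.

For a trajectory from $\bar x^0$, put $Y:=-e^t(y_0-\bar y_0)$. Then $u=-e^{-t}Y^{(4)}$, and

$$p_1=\bar p_1+Y,\qquad p_{2,3}=\bar p_2+Y\pm Y',\qquad p_j=p_2\ \ (j\ge4).$$

Let $\chi$ be a smooth cutoff, supported in $(-t_0,t_0)$ and equal to one near $0$. The choice $Y=\lambda\chi$ with small $\lambda>0$ gives a safe control. Thus (C1) and (C2) hold.

*Verification of (C3) for $\mathcal N=\{\bar x^0\}$.* Safety at $t=0$ gives $|Y'(0)|<Y(0)$. Set $\tau:=0$ and $\rho:=\sqrt{Y(0)}$, so that $0<p_j(0)<2\rho^2$.

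Since $p_j(\pm\rho)>0$ and $p_j''$ is bounded near $0$, Taylor's formula gives $p_j'(0)=O(\rho)$. Hence $Y''(0)=O(\rho)$. The second-order Taylor polynomial $\Pi$ of $Y$ at $0$ therefore has coefficients of size $O(\min\{\rho,\eta\})$. The control $\tilde u$ corresponding to $\tilde Y:=Y-\chi\Pi$ satisfies (a) and (b).

On a subsequence, the limits in (c) exist. Since $Y'(0)/\rho\to0$, one has $P_1(r)=r^2+2/\epsilon^2$, so $\Theta(P_1)=2\sqrt2\,\pi/\epsilon$. For $j\ge2$, the polynomial $P_j$ is a nonnegative monic quadratic with $P_j(0)\le4$, so $\Theta(P_j)\le4\pi$. Inequality (20) gives (c), and Lemma 4 completes the proof. ∎

### Proof of Corollary 1

Sufficiency is Theorem 1. If a row violates (4), delete four indices at which that row vanishes. The remaining principal submatrix is not diagonally dominant, so Theorem 2 applies. The matrix $\operatorname{diag}(Q_0,I_5)$ has order at least seven and at least five zeros in each row, and it is diagonally dominant exactly when $Q_0$ is. ∎

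### Proof of Theorem 3

**1 implies 2.** Theorem 1 gives existence. By Lemma 3, $J$ is convex, and it is strictly convex in $u$, which gives uniqueness.

Choose $H$ with $F+GH$ Hurwitz, and write $u=Hx+\omega$. The map $(x^0,\omega)\mapsto x$ is bounded and linear from $\mathbb R^n\times L^2$ into $H^1$. The pairs that yield safe controls therefore form an open convex set, and its projection is $\mathcal D$.

Near the compact closure of the range of a safe trajectory, $\ell$ has a holomorphic extension with $|\ell(\xi)|\le C\|\xi\|^2$. Hence $J$ has a locally bounded holomorphic extension, and it is real analytic in $(x^0,\omega)$.

The second derivative of $J$ with respect to $\omega$, in a direction $\omega_1$, is

$$\int_0^\infty\big(h^T\nabla^2\ell(x)h+2v^TRv\big)\,dt,\qquad v=Hh+\omega_1,\quad\dot h=Fh+Gv,\quad h(0)=0.$$

Here $\nabla^2\ell(x(t))\succeq0$ for all $t$, and $\nabla^2\ell(x(t))\succeq cI_n$ after some time $T$. Also, $\|h\|_{L^2(0,T)}\le C\|v\|_2$. The second derivative is thus at least a positive multiple of $\|h\|_2^2+\|v\|_2^2$, and hence of $\|\omega_1\|_2^2$.

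The analytic implicit function theorem gives a critical point $\omega(x^0)$ that depends analytically on $x^0$ near any given feasible state. By convexity it is the minimizer, so $V^*$ is analytic.

**2 implies 3.** This is immediate.

**3 implies 1.** Suppose that (6) fails. After relabeling, either $Q$ is diagonal and the first interval violates the ratio bound, or $Q_{12}\ne0$. Write $x=(y,z)$ with $y=x_1$. For constants $\alpha>0$ and $K\in\mathbb R$, let

$$U(y,z):=\ell(y,z)+(\alpha y-Kx_2)^2,\qquad\mu(z):=\min_yU(y,z).$$

*Step 1: A jumping minimizer.* There are $\alpha$, $K$, $y^\dagger$, and a segment $Z=[z^-,z^+]$ of the $x_2$-axis with the following two properties.

- $\partial_y^2U(y^\dagger,z)<0$ for all $z\in Z$. In particular, $U(y^\dagger,z)>\mu(z)$ on $Z$.
- All minimizers of $U(\cdot,z^-)$ are less than $y^\dagger$, and all minimizers of $U(\cdot,z^+)$ are greater than $y^\dagger$.

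To see this, note that for fixed $z$ and $\alpha$, the minimizers tend to $A_1$ as $Kx_2\to+\infty$ and to $a_1$ as $Kx_2\to-\infty$.

In the diagonal case, Lemma 3 provides $y^\dagger$ with $\partial_y^2\ell(y^\dagger,z)<0$, independently of $z$. Take $\alpha$ small, take $z^\pm$ on the positive and negative half-axes, and then take $K$ large.

If $Q_{12}\ne0$, take $\alpha=1$ and put $S:=-Q_{12}b_2(x_2)/Q_{11}$, which is a monotone function of $x_2$ with range $\mathbb R$. On the $x_2$-axis, up to a function of $z$ alone,

$$U=Q_{11}(b_1(y)-S)^2+y^2-2Kx_2y.$$

Choose $y^\dagger$ with $b_1''(y^\dagger)>0$. There is $S_0>0$ such that $\partial_y^2U(y^\dagger,z)<0$ whenever $S\ge S_0$. Let $z^-$ correspond to $S_0$. Its $x_2$-coordinate is nonzero, so $K$ can be chosen to place its minimizers below $y^\dagger$. With $K$ fixed, the last two terms are bounded on the box. A point $z^+$ with sufficiently large $S$ therefore has all its minimizers above $y^\dagger$.

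*Step 2: A slowly varying plant.* For $0<\epsilon<1$, consider

$$\dot y=-\alpha y+Kx_2+u_1,\qquad\dot x_j=\epsilon(-x_j+u_j)\quad(j\ge2).\tag{21}$$

This plant is Hurwitz and fully actuated, and $\mathcal D=\mathcal X$. Suppose that Assumptions 1 and 2 hold for every $\epsilon$.

By dynamic programming, $\nabla V^*\cdot(Fx+Gu)+\ell(x)+\|u\|^2\ge0$ for all $(x,u)$, with equality almost everywhere along optimal pairs. Hence optimal controls satisfy $u=-\frac12G^T\nabla V^*(x)$. In particular, $\dot y=v_\epsilon(y,z)$ along all optimal trajectories, for a continuous function $v_\epsilon$. Variations of $y$ alone give the Euler–Lagrange equation

$$\dot u_1=\tfrac12\partial_y\ell(y,z)+\alpha u_1.\tag{22}$$

For initial states in a fixed compact set, the path $(e^{-t}y(0),e^{-\epsilon t}z(0))$ shows that $V^*\le C/\epsilon$. Along optimal trajectories, therefore,

$$\int_0^T\|\dot z\|\,dt\le C\big(\epsilon T+\sqrt{\epsilon T}\big).\tag{23}$$

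Consider optimal trajectories with $\epsilon\to0$, $y(0)=y^\dagger$, and $z(0)\to z^\circ\in Z$. Let $y^*$ minimize $U(\cdot,z^\circ)$, and let $T>2$. Keep $z$ unchanged, and replace $y$ on $[0,T]$ by the piecewise linear path with values $y(0),y^*,y^*,y(T)$ at times $0,1,T-1,T$. The two end pieces have uniformly bounded cost, because $\log^2t$ is integrable at zero. For both paths,

$$\ell+u_1^2=U+\dot y^2+\frac d{dt}\big(\alpha y^2-2Kx_2y\big)+2K\dot x_2y.$$

Optimality and (23) then give

$$\limsup_{\epsilon\to0}\int_0^TU(y,z)\,dt\le T\mu(z^\circ)+C_0,\tag{24}$$

where $C_0$ does not depend on $T$.

*Step 3: A point of zero velocity.* There is $\gamma>0$ such that $U\ge\mu(z^+)+\gamma$ for $y\le y^\dagger$ and $z$ near $z^+$. Fix $T>\max\{2,C_0/\gamma\}$. By (24), for small $\epsilon$, an optimal trajectory from $(y^\dagger,z^+)$ enters $\{y>y^\dagger\}$ by time $T$.

By (23), this produces points $z_\epsilon^+\to z^+$ with $v_\epsilon(y^\dagger,z_\epsilon^+)\ge0$. Similarly, there are points $z_\epsilon^-\to z^-$ with $v_\epsilon(y^\dagger,z_\epsilon^-)\le0$. Since $v_\epsilon$ is continuous, $v_\epsilon(y^\dagger,z_\epsilon)=0$ at some point $z_\epsilon$ between them. Pass to a subsequence on which $z_\epsilon\to z^\circ\in Z$.

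*Step 4: Contradiction.* Take optimal trajectories from $(y^\dagger,z_\epsilon)$. By (21)–(23) and continuous dependence, $(y,u_1)$ converges to the solution of the system with $z$ frozen at $z^\circ$, uniformly on compact subsets of its interval of existence. The limit $y^\circ$ satisfies $2\ddot y^\circ=\partial_yU(y^\circ,z^\circ)$, $y^\circ(0)=y^\dagger$, and $\dot y^\circ(0)=0$. Hence

$$(\dot y^\circ)^2=U(y^\circ,z^\circ)-U(y^\dagger,z^\circ).\tag{25}$$

If $y^\circ$ is complete, then $U(y^\circ(t),z^\circ)\ge U(y^\dagger,z^\circ)>\mu(z^\circ)$ for all $t$. This contradicts (24) for large $T$.

Otherwise, by (25), $y^\circ$ comes arbitrarily close to an endpoint. Suppose it is $A_1$, the other case being symmetric. Choose $\hat y<A_1$ so that $\partial_y\ell>0$ for $y\ge\hat y$ and $z$ near $z^\circ$, and put $N:=1+\sup_{\mathcal X}|\alpha y-Kx_2|$.

When $y^\circ$ first reaches a level sufficiently close to $A_1$, (25) gives $y^\circ>\hat y$ and $u_1>N$. For small $\epsilon$, the optimal trajectory satisfies the same inequalities at that time. From then on, (21) and (22) give $\dot u_1>0$ and $\dot y\ge1$ for as long as $z$ stays near $z^\circ$. By (23), this lasts longer than $A_1-a_1$ when $\epsilon$ is small. The trajectory thus leaves $\mathcal X$, contradicting safety. ∎

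### Proof of Theorem 4

Apply Lemma 4 with $\mathcal I=\{1,2\}$, $f_1=f_2=1$, $(k_1,k_2)=(4,2)$, $t_0=1/2$, and $\mathcal N=\mathcal X$. Writing $p:=p_1=e^t(1-x_1)$, the dynamics (7) give

$$p_2=p'',\qquad p^{(4)}=e^t(1-x_5),\qquad p^{(5)}=e^t(1-u).$$

The relative degrees of $x_1$ and $x_2$ are five and three. Take the free trajectory

$$\bar x(t)=e^{-t}\Big(1+t+\frac{t^2}2+\frac{t^3}6,\ \ 1+t,\ \ -\frac{t^3}6,\ \ -t,\ \ 0\Big).$$

For $t\ge-1/2$, its first two components are positive, and the others have magnitude at most $\sqrt e/2<1$. The functions

$$\bar p=e^t-1-t-\frac{t^2}2-\frac{t^3}6,\qquad\bar p''=e^t-1-t$$

are positive except for zeros of orders four and two at $0$. With a cutoff $\chi$ as in the proof of Theorem 2, the choice $p=\bar p+\lambda\chi(t)(1+t^2)$ gives a safe control for small $\lambda>0$. Thus (C1) and (C2) hold.

Consider a sequence as in (C3). Since $p-\bar p=O(\eta)$ in $C^4$ near $0$ and $\bar p'''=e^t-1$, the function $p'''$ has a zero $\tau=O(\eta)$. Set

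$$\rho:=\max\big\{p(\tau)^{1/4},\ |p'(\tau)|^{1/3},\ p''(\tau)^{1/2}\big\}.$$

Then $\rho>0$ and $\rho\to0$. The second-order Taylor polynomial $\Pi$ of $p$ at $\tau$ has coefficients of size $O(\min\{\rho,\eta\})$. The control corresponding to $\tilde p:=p-\chi\Pi$ therefore satisfies (a) and (b).

On a subsequence, the limits in (c) exist and have the form

$$P_1(r)=r^4+\beta r^2+\beta_1r+\beta_0,\qquad P_2(r)=\frac{P_1''(r)}{12}=r^2+\frac\beta6.$$

Both are nonnegative, so $\beta\ge0$. The choice of $\rho$ ensures that $P_1\ne r^4$. Since $P_1$ has no cubic term,

$$P_1(r)=\big((r-\gamma)^2+h_1^2\big)\big((r+\gamma)^2+h_2^2\big),\qquad\beta=h_1^2+h_2^2-2\gamma^2,$$

for some $\gamma\in\mathbb R$ and $h_1,h_2\ge0$. If $h_1=h_2=0$, then $\beta\ge0$ would force $P_1=r^4$. Consequently,

$$\Theta(P_1)=2\pi(h_1+h_2)>0,\qquad\Theta(P_2)=2\pi\sqrt{\beta/6}\le\frac{\Theta(P_1)}{\sqrt6}.$$

Finally, $w_1=2(2Q_{11}+Q_{12})$ and $w_2=2(2Q_{12}+Q_{22})$. Positive definiteness gives $2w_1+w_2>0$, while (8) gives $\sqrt6\,w_1+w_2<0$. Hence $w_1<0<w_2$, and

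$$w_1\Theta(P_1)+w_2\Theta(P_2)\le\Big(w_1+\frac{w_2}{\sqrt6}\Big)\Theta(P_1)<0.$$

This proves (c). By Lemma 4, for all sufficiently large $R$, every state within distance $1/R$ of $\bar x(-1/2)$ is feasible and has no optimal control. ∎
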